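# The optimal efficiency of independent chains that store several states

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Metropolis-Hastings independent chain stores one state and returns one unweighted output for each proposal. If the importance weights are bounded by $W$, its asymptotic variance is at most $2-1/W$ times that of rejection sampling, see Liu (1996), Gåsemyr (2003). We determine how far this can be improved by samplers that also return one output per proposal, but store $k$ states and use the whole history of the weights. In the worst case over targets, proposals and functions, no improvement is possible for $k=1$, and the best factor for general $k$ is $1+\pi^2/k^2+O(k^{-9/4}+W^{-2})$. We also compare with sampling importance resampling, with no bound on the weights. The best worst-case factor is then infinite for $k=1$, and is $1+\pi^2/k^2+O(k^{-9/4})$ for $k\ge2$. The upper bounds come from a new algorithm, the tree sampler. They use normalised weights and, in the second comparison, the distribution of the weights.

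*Key words:* asymptotic variance, branching process, importance sampling, independent chain, lower bound, rejection sampling.

## 1 Introduction

Suppose that we want to estimate $\mu=E_\Pi(h(X))$ from independent proposals with distribution $P$. Let $w=d\Pi/dP$ be the weight function, and put
$$\sigma^2=E_\Pi((h-\mu)^2),\qquad v_I=E_\Pi(w(h-\mu)^2).$$
Per proposal, self-normalised importance sampling has asymptotic variance $v_I$. Sampling importance resampling (SIR), with as many outputs as proposals, has $v_I+\sigma^2$. If $w\le W$, rejection sampling has $W\sigma^2$. The independent chain (IC) differs from all three in that it delivers an unweighted sample value after every proposal.

Gåsemyr (2003, section 4) shows that the variance of the IC, and of his adaptive independent chain (AIC) once the proposal is fixed, is at most $2-1/W$ times that of rejection sampling. The finite case is due to Liu (1996); see also Wang (2022). Gåsemyr traces the loss to the random lengths of the segments between exact samples, and removes it by reweighting the segments afterwards. He also raises the question of comparing the IC with importance sampling. Deligiannidis and Lee (2018) have since shown that the IC has finite asymptotic variance exactly when $\sigma^2$ and $v_I$ are finite.

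In this paper we ask whether the loss can be avoided by a better algorithm with the same kind of output. By Peskun (1973) and Tierney (1998), the IC is optimal among reversible accept-reject rules. Pozza and Zanella (2024) bound the spectral gaps of chains with several proposals per step. The chains of Sahu and Zhigljavsky (2003) and Andral et al. (2024) repeat each proposal a number of times with mean proportional to its weight. They can come close to importance sampling, but their number of outputs per proposal is random. None of these results covers general non-reversible or history-dependent rules with one output per proposal.

For such rules we show that the attainable worst-case efficiency is determined by the number $k$ of stored states. With one state the factor $2-1/W$ is optimal. With $k$ states, where $1\ll k\ll W$, the least possible relative loss is asymptotically $\pi^2/k^2$. The same constant governs the comparison with SIR, uniformly over all weight distributions, including those of infinite variance.

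The problem is related to the control of buffers. An excess cost of order $k^{-2}$ for a buffer of size $k$ appears in Berry and Gallager (2002). The constant $\pi^2$ and the cotangent used in section 3 appear when a Brownian motion is followed with least energy, see Lifshits and Setterqvist (2015). Here we must reduce an arbitrary sampler to such a problem, and we must attain the constant when the stored states need arbitrarily different amounts of output time.

The class of samplers is defined in section 2, where we also show that extra states do not help a reversible chain in the worst case. Section 3 contains the lower bound. In section 4 we construct the tree sampler and complete the comparison with rejection sampling. Section 5 treats importance sampling. Two lemmas are proved in appendices A and B. Throughout, $\pi=3.14\ldots$, and $C$ and the constants in $O(\cdot)$ are absolute.

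## 2 Definition and basic properties

Let $Y^1,Y^2,\ldots$ be independent draws from $P$, where $\Pi\ll P$. To leave the burn in aside, we also supply a fixed finite number of independent draws $Y^0,Y^{-1},\ldots$ from $\Pi$.

A *$k$-state sampler* starts by choosing a set $M_0$ of at most $k$ indices of these initial draws. At iteration $t$ it observes $Y^t$ and chooses
$$M_t\subseteq M_{t-1}\cup\{t\},\qquad |M_t|\le k.$$
It then outputs $X^t=Y^s$ for some $s\in M_t$. Draws of weight zero are never stored. The choices may depend on everything observed so far and on independent random numbers. The rule may be tailored to $(\Pi,P)$, but not to $h$. Thus $k$ limits only the number of states available for output.

The sampler is *weight-based* if it sees the draws only through their weights. We put
$$v(h)=\limsup_{N\to\infty}\frac1N E\Big(\sum_{t=1}^N(h(X^t)-\mu)\Big)^2$$
and define
$$\rho_k(W)=\sup_{(\Pi,P):\,w\le W}\ \inf\ \sup_h\frac{v(h)}{W\sigma^2},\qquad
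\lambda_k=\sup_{(\Pi,P)}\ \inf\ \sup_h\frac{v(h)}{v_I+\sigma^2}.$$
The infima are over weight-based $k$-state samplers, and $h$ ranges over functions for which the denominator is positive and finite.

The IC is a weight-based 1-state sampler. If $w\le W$, its kernel dominates $\Pi/W$, so the autocovariance at lag $s$ is at most $(1-1/W)^s\sigma^2$. Summing gives the known bound
$$v(h)\le(2W-1)\sigma^2. \tag{1}$$

Let $T_s$ be the number of times draw no. $s$ is output in the first $N$ iterations. Suppose that the sampler is weight-based and that $E_\Pi(h\mid w)=0$. Given the weights and the random numbers, the $T_s$ are fixed, and the values $h(Y^s)$ of the stored draws are independent with mean zero. Hence
$$E\Big(\sum_{t=1}^Nh(X^t)\Big)^2=E\sum_sT_s^2\,h(Y^s)^2. \tag{2}$$

We call a sampler *reversible* if there is a stationary reversible Markov chain whose value at time $t$ determines $X^t$ and the multiset $\{Y^s:s\in M_t\}$.

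**Proposition 1** *Consider a reversible weight-based $k$-state sampler with $\Pi$-distributed outputs. If $E_\Pi(h\mid w)=0$, $0<\sigma^2<\infty$ and $wh$ is bounded, then $v(h)\ge2v_I-\sigma^2$.*

Proof: Put $H_t=\sum_{s\in M_t}(wh)(Y^s)$. Cross terms vanish as in (2), so
$$E(h(X^1)H_1)=v_I,\qquad E(H_2-H_1)^2=E\sum_{s\in M_1\triangle M_2}(wh)(Y^s)^2.$$
By stationarity, the draws leaving the store contribute as much to the last expectation as the draw entering it. The latter contributes at most $E_P(w^2h^2)=v_I$. The Dirichlet form $\mathcal E(H)=\frac12E(H_2-H_1)^2$ is therefore at most $v_I$.

By reversibility, $v(h)=\int\frac{1+x}{1-x}\,e(dx)$, where $e$ is the spectral measure of $h(X^1)$, see Kipnis and Varadhan (1986). The Cauchy-Schwarz inequality gives $v(h)+\sigma^2\ge2v_I^2/\mathcal E(H)\ge2v_I$. ∎

If $w$ takes only the values $0$ and $W$, this says that $v(h)\ge(2W-1)\sigma^2$ for every bounded $h$. A general improvement of (1) must therefore give up reversibility.

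## 3 A lower bound for all samplers

We now let the target be the proposal distribution conditioned on an event. Put $Q_N=\sum_sT_s^2$.

**Theorem 1** *Let $\Pi=P(\cdot\mid A)$, where $P(A)=1/W<1$, and consider any $k$-state sampler.*

*(i) If $k=1$, then $\liminf_N E(Q_N)/(WN)\ge2-1/W$.*

*(ii) For every $k$,*
$$\liminf_N\frac{E(Q_N)}{WN}\ge1+\Big(1-\frac1W\Big)^2\frac{\pi^2}{k^2}-Ck^{-9/4}.$$

*(iii) If the sampler is weight-based, then $E(\sum_{t\le N}(h(X^t)-\mu))^2=\sigma^2E(Q_N)$ whenever $\sigma^2<\infty$. For an arbitrary sampler and non-atomic $\Pi$, there is for each $N$ a function $h$ with values $\pm1$ and $\mu=0$ such that $E(\sum_{t\le N}h(X^t))^2\ge E(Q_N)-1$.*

Proof: Call $t\ge1$ a *hit* if $Y^t\in A$. A new state can be stored only at a hit. If $k=1$, the outputs at times $s<t$ are the same draw whenever $(s,t]$ contains no hit. Hence $E(Q_N)\ge\sum_{s,t\le N}(1-1/W)^{|t-s|}$, which proves (i).

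For (ii) we may assume $k\ge16$, by enlarging $C$. We first reduce the sampler to a one-dimensional recursion. Place the stored draws in $k$ cells, leaving a discarded draw in its cell until it is overwritten. Let $a_j$ be the number of times the draw in cell $j$ has been output. An output from cell $j$ increases $Q$ by $2a_j+1$.

We define auxiliary counters $b_1,\ldots,b_k$, initially zero. An output from cell $j$ increases $b_j$ by one. At a hit, before the output, let $b_{j^*}$ be a largest counter. If the new draw is put in cell $i$, interchange $b_i$ and $b_{j^*}$ and then set $b_i=0$. If it is not stored, set $b_{j^*}=0$. These rules preserve the inequalities $b_j\le a_j$, and each hit replaces a largest counter by zero.

Let $We_i$ be the value erased at the $i$-th hit, and let $H$ be the number of hits up to time $N$. Summing the inequalities $2a_j+1\ge2b_j+1$ over the outputs gives
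$$Q_N\ge W^2\sum_{i=1}^He_i^2+\sum_{j=1}^kb_j^2, \tag{3}$$
with the counters taken at time $N$. If $WB_i$ is the sum of the counters just before the $i$-th erasure, then
$$B_{i+1}=B_i-e_i+\xi_{i+1},\qquad B_i/k\le e_i\le B_i. \tag{4}$$
Here $W\xi_{i+1}$ is the geometric waiting time to the next hit. It is independent of the history $\mathcal G_i$ up to the $i$-th hit. We have $E\xi=1$, $\operatorname{var}\xi=\beta:=1-1/W$ and $E|\xi-1|^3\le E\xi^3+1\le7$.

Next we construct a potential function for (4). Put $\Delta=k^{3/4}$, $\alpha=\pi/(k+4\Delta)$ and
$$\psi(z)=-\alpha\cot(\alpha(z+\Delta)),\qquad 0\le z\le k+2\Delta.$$
On this interval $|\psi|\le1/\Delta$ and $\psi'=\alpha^2+\psi^2$. Extend $\psi$ to the real line by letting $\psi'$ fall linearly to zero over a distance $\Delta$ on each side, and vanish beyond. Then $|\psi|\le2/\Delta$ and $0\le\psi'\le2/\Delta^2$ everywhere, and $\psi'$ has Lipschitz constant at most $4/\Delta^3$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'=2\beta\psi$.

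Write $u=e_i-1$ and $z=B_i-u$, so that $B_{i+1}=z+(\xi_{i+1}-1)$. Expanding both $\varphi(B_{i+1})$ and $\varphi(B_i)$ around $z$, we find
$$(1+2\Delta^{-2})u^2+E(\varphi(B_{i+1})\mid\mathcal G_i)-\varphi(B_i)
\ge u^2-2\beta u\psi(z)+\beta^2\psi'(z)-10\Delta^{-3}. \tag{5}$$
By (4), $1\le z\le k+(k-1)u$. If $z\le k+2\Delta$, the first three terms on the right add up to $(u-\beta\psi(z))^2+\beta^2\alpha^2$. Otherwise $u>2k^{-1/4}$, and their sum is at least $u(u-4/\Delta)\ge2k^{-1/2}\ge\alpha^2$. In both cases the right hand side of (5) is at least $\beta^2\alpha^2-10\Delta^{-3}$.

Put $f(b)=2b+\varphi(b)/(1+2\Delta^{-2})$, so that $0\le f(b)\le3b$ for $b\ge0$. Since $e_i^2=1+2u+u^2$ and $E(B_{i+1}-B_i\mid\mathcal G_i)=-u$, we obtain
$$e_i^2+E(f(B_{i+1})\mid\mathcal G_i)-f(B_i)\ge\gamma:=1+\frac{\beta^2\alpha^2-10\Delta^{-3}}{1+2\Delta^{-2}}.$$
The event $\{i\le H\}$ belongs to $\mathcal G_i$, and $E(H)=N/W$. Summation therefore gives
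$$E\sum_{i\le H}e_i^2\ge\gamma N/W-3E(B_{H+1}).$$
By (3), the counters at time $N$ have sum at most $\sqrt{kQ_N}$. Hence $E(B_{H+1})\le\sqrt{kE(Q_N)}/W+1$, and a second use of (3) yields
$$E(Q_N)\ge\gamma WN-3W\sqrt{kE(Q_N)}-3W^2.$$
Thus $\liminf E(Q_N)/(WN)\ge\gamma$. Since $\gamma=1+\beta^2\pi^2/k^2+O(k^{-9/4})$, this proves (ii).

The first part of (iii) follows as in (2), because $w$ is constant on $A$. For the second part, divide $A$ into $2m$ sets of equal probability, and give the sign $+1$ to a random half of them and $-1$ to the rest. Two different sets have sign correlation $-1/(2m-1)$. The average of $(\sum_th(X^t))^2$ over the signs is therefore at least $Q_N-N^2/(2m-1)$. Taking $2m-1\ge N^2$ completes the proof. ∎

**Remark 1** Parts (i), (ii) and the second part of (iii) remain true if the proposal distribution is adapted, as in the AIC, provided every available proposal gives $A$ probability at most $1/W$. We declare extra iterations to be hits at random, so that the conditional probability of a hit is exactly $1/W$. The proof is then unchanged.

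## 4 The tree sampler and the comparison with rejection sampling

We shall repeat each proposal a number of times whose mean is its weight times a factor fixed in advance. The factor is usually close to one, and is varied just enough to keep the store from running empty or overflowing. It is controlled by the depth of a last-in-first-out queue, which is represented as a tree in the manner of Kendall (1951). The equilibrium depth of such a queue depends on the service times only through their mean, see Kelly (1979). The actual outputs follow a different order, the shortest-remaining-time rule of Schrage (1968). This halves the number of states needed.

Fix $k\ge4$ and a depth $n\ge1$. Put $L=n+2$, $\theta=\pi/L$ and
$$m_j=\frac{\sin^2((j+1)\theta)}{\sin^2\theta}\quad(0\le j\le n),\qquad c_j=\frac{m_{j+1}}{m_j}\quad(0\le j<n).$$
Then $m_0=m_n=1$, $1/4\le c_j\le4$ and $m:=\sum_{j=0}^nm_j=L/(2\sin^2\theta)$.

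The algorithm uses a *base sampler*. This is any weight-based sampler with at most two states and $\Pi$-distributed outputs, for instance the IC. We denote its asymptotic variance by $v_0(h)$. There is also a *pool* of at most $k-3$ states, each with a positive count. The pool is initially empty.

The *tree sampler* runs in cycles. In the first iteration of a cycle, the proposal is handed to the base sampler, and the resulting state $Z$ is output. The other iterations are the nodes of a tree, which is built while it is traversed depth first from a root on level 0. At a node $\nu$ on level $j$ we do the following.

(a) If $\nu$ is the root, output $Z$ again. Otherwise output a pool state with the smallest count, reduce that count by one, and remove the state if the count is now zero.

(b) Draw the proposal $Y_\nu$ and a uniform variable $U_\nu$ on $[0,1]$. If $j=n$ or the pool is full, put $K_\nu=0$. Otherwise put $K_\nu=\lfloor c_jw(Y_\nu)+U_\nu\rfloor$. Give $\nu$ exactly $K_\nu$ children, and if $K_\nu>0$, add $Y_\nu$ to the pool with count $K_\nu$.

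After each step, the sum of the counts equals the number of nodes created but not yet visited. Hence (a) is always possible, each $Y_\nu$ is output exactly $K_\nu$ times, and the pool is empty when the cycle ends. The base sampler, the pool and the current output together hold at most $k$ states. The traversal needs only one integer for each level.

**Theorem 2** *There is an absolute constant $k_0$ with the following property. Suppose that either $n\le k-3$, or*
$$k\ge k_0\quad\text{and}\quad n=2k-8-4\lceil k^{3/4}\rceil. \tag{6}$$
*Let $(\Pi,P)$ be any pair, and let $\sigma^2$, $v_I$ and $v_0(h)$ be finite. Then*

*(i) $v(h)\le(1+4\pi^2/L^2)\,v_I+\sigma^2+8\pi^2L^{-3}v_0(h)$.*

*(ii) If $w\le W$, then $v(h)\le\big(1+4\pi^2/L^2+1/(4W^2)\big)W\sigma^2+8\pi^2L^{-3}v_0(h)$.*

Proof: Assume $\mu=0$. The trees are independent and identically distributed, and are independent of the base sampler. With an unlimited pool, the expected number of nodes on level $j$ would be $c_0\cdots c_{j-1}=m_j$. The limit on the pool can only reduce this number. By Lemma 1 in appendix A, the expected cycle length $\ell$ nevertheless satisfies $\ell\ge m$. If $J$ is the number of cycles started by time $N$, then $E(J)/N\to1/\ell\le1/m$.

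Let $S_j$ be the sum of $h$ over the first $j$ outputs of the base sampler. Its total contribution up to time $N$ is $S_J+S_{J'}$, where $J'\in\{J-1,J\}$ is determined by the trees. Given the trees, this has mean zero, so it is uncorrelated with the contribution of the pool. Its second moment is at most $4v_0(h)N/m+o(N)$, and $4/m\le8\pi^2L^{-3}$.

Let $K^t$ be the count assigned at iteration $t$, with $K^t=0$ at base iterations. The contribution of the pool is
$$\sum_{t\le N}K^th(Y^t), \tag{7}$$
apart from the outputs still owed at time $N$. These amount to at most $k\max_{t\le N}\lfloor4w(Y^t)+U^t\rfloor\,|h(Y^t)|$ in absolute value. This is a maximum of identically distributed, square integrable variables, so its second moment is $o(N)$.

The level of a node, and whether the pool is full, are known before the proposal is drawn. Since $E_P(wh)=0$, the sum (7) is a martingale. Put $q(x)=E\lfloor x+U\rfloor^2$. By Wald's identity, the second moment of (7) is at most $E(J)\sum_{j<n}m_jE_P(q(c_jw)h^2)$. Thus
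$$v(h)\le\frac1m\sum_{j<n}m_jE_P(q(c_jw)h^2)+8\pi^2L^{-3}v_0(h). \tag{8}$$

To evaluate this bound, note that
$$\sum_{j<n}m_jc_j^2=m-1+\sum_{j<n}\frac{(m_{j+1}-m_j)^2}{m_j}
=m-1+\sum_{i=1}^{n}\Big(2\cos((i+1)\theta)+\frac{\sin\theta}{\sin i\theta}\Big)^2.$$
Extend the last sum to $i=L-1$. Over this range $\sum\cot i\theta=0$ and $\sum\sin^{-2}i\theta=(L^2-1)/3$, so the extended sum equals
$$2L-4-4(L-2)\sin^2\theta+\tfrac13(L^2-1)\sin^2\theta\le2L.$$
It follows that
$$\frac1m\sum_{j<n}m_jc_j^2\le1+4\sin^2\theta\le1+4\pi^2/L^2. \tag{9}$$

The function $q$ interpolates $x^2$ linearly between the integers. It is therefore convex, with $q(0)=0$ and $q(x)\le x^2+\min(x,1/4)$. Part (i) follows from (8), (9), the bound $q(x)\le x^2+x$ and $\sum_{j<n}m_jc_j\le m$. For (ii) we use instead $q(c_jw)\le(w/W)\,q(c_jW)\le w\,(c_j^2W+1/(4W))$. ∎

**Corollary 1** *Let $W>1$. Then $\rho_1(W)=2-1/W$. For every $k$ we have $\rho_k(W)>1$ and*
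$$|\rho_k(W)-1-\pi^2/k^2|\le C(k^{-9/4}+W^{-2}).$$

Proof: The case $k=1$ follows from (1) and Theorem 1. The lower bound for general $k$ follows from Theorem 1 and $2/(Wk^2)\le W^{-2}+k^{-4}$. For fixed $W$, the bound in Theorem 1 (ii) exceeds one when $k$ is large, and $\rho_k(W)$ is non-increasing in $k$. Hence $\rho_k(W)>1$ for all $k$.

For the upper bound, use Theorem 2 (ii) with the IC as base sampler and $n$ as in (6), so that $L=2k-O(k^{3/4})$. The values $k<k_0$ are covered by (1) after enlarging $C$. ∎

**Remark 2** If $w$ is replaced by an unknown multiple of itself, (7) is still a martingale. With the IC as base sampler, the estimate then remains consistent, but the constants in Theorem 2 require normalised weights. Our proof gives a very large $k_0$. The choice $n=k-3$ is available for every $k\ge4$ and has leading loss $4\pi^2/(k-1)^2$.

## 5 Comparison with importance sampling

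The variance $v_I$ may be much smaller than $W\sigma^2$, so the comparison with SIR is more demanding. We first show that no rule with one state comes within a constant factor.

**Example 1.** Let $W>1$ and $p=W^{-1/2}$. Let $w$ equal 1 on a set $B$ with $P(B)=p$, equal $W$ on a set of $P$-probability $(1-p)/W$, and vanish elsewhere. Let $h=\pm1$ on two equally probable halves of $B$, and $h=0$ outside $B$. Then $v_I=\sigma^2=p$.

Consider a weight-based 1-state sampler. If $v(1_B)=\infty$, its worst-case ratio is infinite. Otherwise the expected number of outputs in $B$ is $pN+o(N)$. Let $R$ be the number of different draws in $B$ that are output. After time 1, each of them replaces either a state in $B$ or a state of weight $W$. The expected number of replacements of the first kind is at most $p(pN+o(N))$. Each replacement of the second kind uses up a draw of weight $W$. Hence $E(R)\le2N/W+o(N)$.

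By the Cauchy-Schwarz inequality,
$$(pN+o(N))^2\le E(R)\;E\sum_{s:Y^s\in B}T_s^2.$$
Now (2) gives $v(h)\ge1/2=\frac14\sqrt W\,(v_I+\sigma^2)$.

A second state removes this obstruction. The next construction uses the distribution of $w$ under $\Pi$, and should be read as an existence result.

**Theorem 3** *For every pair $(\Pi,P)$ there is a weight-based 2-state sampler with $\Pi$-distributed outputs such that $v(h)\le C(v_I+\sigma^2)$ for all $h$.*

Proof: Let $F$ be the distribution function of $w$ under $\Pi$. Give each draw a *rank* $u$, chosen uniformly between $F(w-)$ and $F(w)$, and regard the rank as part of the state. Under $\Pi$ the rank is uniform on $(0,1)$, and $w$ is a non-decreasing function of it. Let $\tilde\Pi=4u^3\Pi$ be the distribution of the highest ranked of four independent draws from $\Pi$.

The sampler runs in rounds. The first iteration of a round makes one step of an IC with target $\tilde\Pi$, and outputs its state $Z$. The second outputs $Z$ again and draws a proposal $Y$. If $u(Y)<u(Z)$, put $K=\lfloor6w(Y)/u(Z)+U\rfloor$, where $U$ is uniform on $[0,1]$. Otherwise put $K=0$. The round ends with $K$ iterations that output $Y$ and discard their proposals.

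Assume $\mu=0$ and $v_I+\sigma^2<\infty$. Let $\bar h(u)$ be the $\Pi$-mean of $h$ over the ranks below $u$. Then
$$E(K\mid Z)=6,\qquad E(2h(Z)+Kh(Y)\mid Z)=2f(Z),\qquad\text{where } f=h+3\bar h.$$
Here $f(Z)$ is the conditional mean of the sum of $h$ over four independent draws from $\Pi$, given the highest ranked one. Hence $E_{\tilde\Pi}(f)=0$ and $E_{\tilde\Pi}(f^2)\le4\sigma^2$. For $Z\sim\tilde\Pi$, the bound $q(x)\le x^2+x$ also gives
$$E(K^2h(Y)^2)\le36E_{\tilde\Pi}(u^{-2})\,v_I+6E_{\tilde\Pi}(u^{-1})\,\sigma^2=72v_I+8\sigma^2. \tag{10}$$

We start the sampler in equilibrium. That is, round 0 is biased by its length $2+K$ and entered at a uniformly chosen iteration. Since $E(2+K\mid Z)=8$, the states $Z_0,Z_1,\ldots$ still form a stationary IC. This start needs four initial draws: $Z_0$ is the highest ranked, and $Y$, if already stored, is one of the others chosen at random. Every output then has $E(h(X^t))=2E_{\tilde\Pi}(f)/8=0$. The same identity holds for all bounded centred $h$, so $X^t\sim\Pi$.

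Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\tilde\Pi)$, and let $\mathcal E$ be the Dirichlet form of the chain $\{Z_i\}$. For bounded $g$, let $\tilde g(u)$ be the $\tilde\Pi$-mean of $g$ over the ranks below $u$. The weight $4u^3w$ increases with the rank, so by Jensen's inequality
$$\mathcal E(g)=\iint_{u(y)<u(x)}\frac{(g(x)-g(y))^2}{4u(x)^3w(x)}\,\tilde\Pi(dy)\tilde\Pi(dx)\ge\int\frac{u}{4w}(g-\tilde g)^2\,d\tilde\Pi. \tag{11}$$
Since $E_\Pi(h-\bar h\mid u)=u\bar h'(u)$ and $\bar h(1)=0$, Fubini's theorem gives
$$\langle h-\bar h,\tilde g\rangle=\int g(y)\int_{u(y)}^14\bar h'(s)\,ds\,\tilde\Pi(dy)=-4\langle\bar h,g\rangle.$$
Therefore $\langle f,g\rangle=\langle h-\bar h,g-\tilde g\rangle$.

Moreover, $-u\bar h(u)$ is the $\Pi$-integral of $h$ over the ranks above $u$. Since $w$ is non-decreasing, $u\sqrt w\,|\bar h|\le E_\Pi(\sqrt w\,|h|)\le\sqrt{v_I}$. Using (11) and the Cauchy-Schwarz inequality, we obtain
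$$\langle f,g\rangle^2\le16\,\mathcal E(g)\int u^2w(h-\bar h)^2d\Pi\le64\,v_I\,\mathcal E(g). \tag{12}$$

Now $|\sum_{t\le N}h(X^t)|$ is at most
$$2\max_{j\le N}\Big|\sum_{i=1}^jf(Z_i)\Big|+\max_{j\le N}\Big|\sum_{i=1}^j\big(K_ih(Y_i)-6\bar h(u(Z_i))\big)\Big|$$
$$+\max_{1\le i\le N}\big(2|h(Z_i)|+K_i|h(Y_i)|\big)+\big(2|h(Z_0)|+\min(N,K_0)|h(Y_0)|\big),$$
where subscripts number the rounds. Each of the four terms has second moment at most $CN(v_I+\sigma^2)$. For the first, this follows from (12) and Lemma 2 in appendix B. For the second, use (10) and Doob's inequality. For the third, bound the squared maximum by the sum of squares. For the fourth, the length bias is handled by $(2+K)\min(N,K)^2\le3NK^2$ and (10). ∎

**Corollary 2** *We have $\lambda_1=\infty$, and $|\lambda_k-1-\pi^2/k^2|\le Ck^{-9/4}$ for all $k\ge2$.*

Proof: The first claim follows from Example 1. In Theorem 1 we have $v_I+\sigma^2=(W+1)\sigma^2$, so letting $W\to\infty$ gives the lower bound. For the upper bound, use Theorem 2 (i) with $n$ as in (6) and the sampler of Theorem 3 as base sampler. The values $2\le k<k_0$ are covered by Theorem 3 alone. ∎

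## Appendix A The size of the pool

**Lemma 1** *Under the conditions on $n$ in Theorem 2, the expected cycle length is at least $m$.*

Proof: Consider a node $\nu_j$ on level $j$, with ancestors $\nu_0,\ldots,\nu_{j-1}$. For $1\le i\le j$, let $K_i$ be the number of children of $\nu_{i-1}$, and let $r_i$ be the number of these that come after $\nu_i$. Call a set $I\subseteq\{1,\ldots,j\}$ a *cover* if
$$\sum_{l=i}^j\big(K_l1_{\{l\in I\}}-r_l\big)\ge0,\qquad i=1,\ldots,j. \tag{13}$$
We claim that, for every cover $I$, the pool holds at most $|I|$ states after step (a) at $\nu_j$.

Let $G(s)$ be the least number of pool states whose counts add up to at least $s$. It is 0 for $s\le0$ and infinite if $s$ exceeds the total count. Reducing a smallest count leaves $G(s)$ unchanged for all $s$ up to the new total. Adding a state with count $K$ changes $G(s)$ to $\min\{G(s),1+G(s-K)\}$.

Let $G_i$ denote $G$ after step (a) at $\nu_i$. The total count at that moment is $R_i=r_1+\cdots+r_i$, and it has not been below $R_i$ since step (b) at $\nu_{i-1}$. Hence
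$$G_i(s)\le\min\{G_{i-1}(s),\,1+G_{i-1}(s-K_i)\},\qquad s\le R_i.$$
Put $s_i=R_j-\sum_{l>i,\,l\in I}K_l$. By (13), $s_i\le R_i$ for $0\le i\le j$, so $G_i(s_i)\le1_{\{i\in I\}}+G_{i-1}(s_{i-1})$ for $i\ge1$. Since $s_0\le0$, the size $G_j(R_j)$ of the pool is at most $|I|$, as claimed.

The set of all levels is a cover. If $n\le k-3$, the pool is therefore never found full on a level $j<n$, and $\ell=1+m$.

Now assume (6), and put $D=\lceil k^{3/4}\rceil$. Regard the actual tree as a subtree of the tree obtained from the same node variables with an unlimited pool. Call a node of the larger tree *good* if it has a cover with at most $k-4$ elements. By the claim and induction, a node belongs to the actual tree if all its ancestors are good.

We count nodes by size-biasing, as in Lyons, Pemantle and Peres (1995). Summing over the children one generation at a time shows that the expected number of level $j$ nodes whose path has a given property is $m_j$ times the probability of that property under the following law $P^*$. The triples $(Y_i,K_i,r_i)$, where $Y_i=Y_{\nu_{i-1}}$, are independent. The law of $(Y_i,K_i)$ is the original one reweighted by $K_i/c_{i-1}$. In particular, $Y_i\sim\Pi$, and $K_i\ge1$ is $c_{i-1}w(Y_i)$ rounded up or down. Finally, $r_i=\lfloor V_iK_i\rfloor$ with $V_i$ independent and uniform on $(0,1)$.

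Let $\omega>0$ be a median of $w$ under $\Pi$. Breaking ties at random, call level $i$ *heavy* or *light*, with probability $1/2$ each, so that $w(Y_i)\ge\omega$ on heavy levels and $w(Y_i)\le\omega$ on light levels. Let $I$ consist of the heavy levels and all levels $i>j-D$. Put $x_i=c_{i-1}\omega$ and $d=\max(1,\omega)$, and define
$$\zeta_i=\begin{cases}\lceil(1-V_i)\max(1,\lfloor x_i\rfloor)\rceil&\text{if $i$ is heavy,}\\ -\lfloor V_i\lceil x_i\rceil\rfloor&\text{if $i$ is light and } i\le j-D,\\ 0&\text{otherwise.}\end{cases}$$
These variables are independent, $|\zeta_i|\le4d$, and $\zeta_i\le K_i1_{\{i\in I\}}-r_i$. The conditional mean of $\zeta_i$ is at least $\max(1,x_i/2)$ in the first case and at least $-x_i/2$ in the second. Thus $E^*\zeta_i\ge0$ for all $i$, and $E^*\zeta_i\ge d/16$ for $i>j-D$.

Condition (13) is automatic for $i>j-D$. For any other $i$, Hoeffding's inequality shows that it fails with probability at most $\exp(-D^2/(8192n))$. Similarly, $|I|$ exceeds $n/2+2D=k-4$ with probability at most $\exp(-2D^2/n)$. A node therefore fails to be good with $P^*$-probability at most
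$$\epsilon=(n+1)\exp(-D^2/(8192n)).$$
A union bound over the ancestors gives $\ell\ge1+(1-n\epsilon)m$. Since $m\le L^3/8$ and $D^2/n\ge\sqrt k/2$, we have $n\epsilon m\le1$ for all $k$ above an absolute constant $k_0$. ∎

## Appendix B A maximal inequality

The following is a standard consequence of the forward and backward martingale decomposition of Lyons and Zheng (1988). We include the proof for completeness.

**Lemma 2** *Let $\{Z_i\}$ be a stationary reversible chain with transition operator $\Gamma$ and Dirichlet form $\mathcal E(g)=\langle g,g-\Gamma g\rangle$. Let $f$ be square integrable, with $\langle f,g\rangle^2\le a\,\mathcal E(g)$ for all bounded $g$. Then*
$$E\max_{j\le N}\Big(\sum_{i=1}^jf(Z_i)\Big)^2\le CN(a+\|f\|^2).$$

Proof: The hypothesis extends to all square integrable $g$ by continuity. For $\delta>0$, let $g$ solve $\delta g+g-\Gamma g=f$. Then $\delta\|g\|^2+\mathcal E(g)\le\sqrt{a\mathcal E(g)}$, so both terms on the left are at most $a$. In particular, $f_\delta=g-\Gamma g$ tends to $f$ in $L^2$ as $\delta\to0$. We have
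$$f_\delta(Z_{i-1})+f_\delta(Z_i)=[g(Z_i)-\Gamma g(Z_{i-1})]+[g(Z_{i-1})-\Gamma g(Z_i)].$$
The brackets are martingale differences, in forward and in reversed time respectively. Each has second moment $\|g\|^2-\|\Gamma g\|^2\le2a$.

Summed over $i\le j$, the left hand side is $2\sum_{i=1}^jf_\delta(Z_i)+f_\delta(Z_0)-f_\delta(Z_j)$. Doob's inequality for the two martingales, together with $E\max_{0\le j\le N}f_\delta(Z_j)^2\le(N+1)\|f_\delta\|^2$, gives the bound for $f_\delta$. Now let $\delta\to0$. ∎
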